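# Generalized Label Shift Is Necessary for Root-n Estimation of Importance Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized label shift (GLS) asks for a representation whose class-conditional laws agree on the source and target domains. It is a sufficient condition for estimating class importance weights without target labels. We prove a converse that makes no assumption on the shift. Any procedure that estimates the weights at the rate $n^{-1/2}$ can be turned, as a black box, into a procedure that learns an informative GLS representation from unlabeled target data. The guarantee holds on average over the target label distribution.

The exponent $1/2$ is sharp. The rate $(\log n)^{1/2}n^{-1/2}$ still makes GLS learnable. On the other hand, there is a family of shifts whose weights can be estimated at the rate $(\log n)^{5/2}n^{-1/2}$ and on which GLS cannot be learned, even from infinite data. Starting from a root-$n$ estimator, our representation violates GLS by $O((\log n)^{-1/2})$, and no method can guarantee better than order $(\log n)^{-5/2}$.

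## 1 Introduction

In unsupervised domain adaptation, both the appearance and the frequency of each class may change between domains. When frequencies change, matching feature marginals forces classification errors [24]. Tachet des Combes, Zhao, Wang and Gordon [17] therefore proposed GLS, together with algorithms that align the target with a class-reweighted source. Their analysis contains a circle: the weight estimate is justified by GLS, while the representation is trained using that estimate. They note that GLS is not guaranteed at any stage of training [17, App. B.8].

One might hope to avoid the circle. The weights are only $k-1$ numbers, and several other invariance assumptions have been proposed for estimating them [19]. Can some other principle deliver the weights in problems where no GLS representation can be found?

Existing results address special cases. Once reweighted marginals are aligned, zero error on both domains implies GLS [17, Thm. 3.4]. General statistical theory gives a related conclusion when the family of shifts is convex [3, 10, 16], or when the estimator is locally asymptotically linear [12]. The families defined by nonlinear encoders need not be convex, and an estimator based on adversarial training comes with no asymptotic expansion.

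We answer the question for arbitrary families and arbitrary estimators.

1. We give a polynomial-time reduction from learning a GLS representation to estimating the weights. Its only hypothesis is a bound on mean squared error, and the target class-conditionals need not be identifiable.
2. We deduce that if an importance-weighted alignment objective determines the weights stably, then GLS is learnable, even if none of the objective's minimizers satisfies it.
3. We show that the required accuracy is sharp up to a power of $\log n$.
4. We show that the logarithmic rate of the reduction is unavoidable, up to its exponent. The representation can require exponentially more data than the weights.

## 2 Preliminaries

**Notation.** There are $k\ge2$ classes. Let $\Delta$ be the probability simplex, with vertices $e_y$ and barycenter $\bar e$, and let $|\cdot|$ be the Euclidean norm. The source is known. It has class-conditionals $P_1,\dots,P_k$ and a positive label distribution $p$.

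A target *environment* is a tuple $Q=(Q_1,\dots,Q_k)$ of distributions on a measurable space $\mathcal X$. Under the label distribution $\theta\in\Delta$, unlabeled target data are i.i.d. from $Q^\theta=\sum_y\theta_yQ_y$. We define $P^\theta$ in the same way. The importance weights are $\theta_y/p_y$, so estimating them amounts to estimating $\theta$.

A *family of shifts* $\mathcal Q$ is any set of environments. Unless we condition on it, $\theta$ is uniform on $\Delta$. Expectations are over $\theta$, the data and all internal randomness, with $Q$ fixed.

**Weight estimators.** An estimator is a sequence of possibly randomized maps $A_m:\mathcal X^m\to\Delta$, which may use the source in any way. Its risk is
$$R_m(Q)=\mathbb E|A_m(X_1,\dots,X_m)-\theta|^2 .$$
It is *$\Lambda$-stable* if, for each random seed, changing one input moves $A_m$ by at most $\Lambda/m$.

**Generalized label shift.** A pair of possibly randomized encoders $(g_S,g_T)$ satisfies GLS if $(g_S)_\#P_y=(g_T)_\#Q_y$ for every $y$. Separate encoders are also allowed in [17, Sec. 3.1].

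Constant encoders satisfy this definition, so we also require a head $h$, with values in $\Delta$, whose source confusion matrix $\mathbf C$ is invertible. Column $y$ of $\mathbf C$ is $\mathbb E_{P_y}h(g_S(X))$. The triple $(g_S,g_T,h)$ defines the function
$$\varphi(x)=\mathbf C^{-1}\mathbb E\,h(g_T(x)).$$
The confusion-matrix estimator [14, 17] is the target average of $\varphi$. More generally, a *score* is a bounded measurable map $\varphi:\mathcal X\to\mathbb R^k$ whose coordinates sum to one.

**Definition 2.1 (GLS gap).** The gap of a score, or of a triple that defines it, is
$$\operatorname{Gap}(\varphi)=\sum_y\theta_y\,\big|\mathbb E_{Q_y}\varphi-e_y\big| .$$
GLS is *learnable* on $\mathcal Q$ if some rule maps $n$ unlabeled target points to a triple with $\sup_{Q\in\mathcal Q}\mathbb E\operatorname{Gap}\to0$.

GLS implies zero gap. Our encoders will take values $Z\in[k]$, with $h(z)=e_z$ and
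$$\mathbf C=\mathbf C_\gamma:=\gamma I+(1-\gamma)\bar e\mathbf 1^\top .$$
For these encoders,
$$\operatorname{Gap}=\frac1\gamma\sum_y\theta_y\big|(g_T)_\#Q_y-(g_S)_\#P_y\big| .$$
For positive $\theta$, zero gap is then equivalent to GLS in distribution. The factor $1/\gamma$ measures the violation relative to the separation between classes, so adding noise to the encoders does not reduce the gap.

## 3 Main Results

All omitted proofs are in Appendix A.

### 3.1 From Weights to Invariant Scores

Insert a query point $x$ into a batch and observe how the estimated weights move. Writing $X^{i\leftarrow x}$ for the batch $X=(X_1,\dots,X_m)$ with its $i$-th entry replaced by $x$, define
$$J_m(x)=A_m(X)+\sum_{i=1}^m\big(A_m(X^{i\leftarrow x})-A_m(X)\big). \tag{1}$$
This is a form of jackknife pseudo-value [20].

One batch size is not enough. Rounding a root-$m$ estimator to a grid of width $100/\sqrt m$ preserves its rate, but can make it almost insensitive to single points for most $\theta$. Our main observation is that such errors cannot be coherent across batch sizes.

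Given numbers $r_m\ge1/m$ and an integer $N$, set
$$S_N=\sum_{m=1}^N\frac1{m(m+k-1)r_m},\qquad c_m=\frac1{S_N\,m(m+k-1)r_m}. \tag{2}$$
Split $n=N^4$ unlabeled points into $N^3$ blocks of size $N$. In each block, compute $J_m$ from the first $m$ points. Let $\hat\varphi$ be the average of $\sum_{m\le N}c_mJ_m$ over the blocks.

**Theorem 3.1 (Invariant scores).** *For every estimator $A$ and every environment $Q$ such that $R_m(Q)\le r_m$ for all $m\le N$,*
$$\mathbb E\operatorname{Gap}(\hat\varphi)^2\le\frac6{S_N}+\frac2N,\qquad 
\mathbb E|\hat\varphi(X)-\theta|^2\le\sum_{m\le N}c_m\,mR_m(Q)+\frac2N,$$
*where $X\sim Q^\theta$ is a fresh point.*

If $r_m=V/m$, then $S_N\ge V^{-1}\log(1+N/k)$, and the coefficients $c_m$ do not depend on $V$.

### 3.2 Necessity of Generalized Label Shift

From now on, assume that $P_1,\dots,P_k$ are linearly independent. Without this, no source confusion matrix is invertible.

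**Theorem 3.2 (GLS is necessary).** *There is $\gamma_S>0$, depending only on the source, with the following property. For every $0<\gamma\le\gamma_S$, there are a source encoder with confusion matrix $\mathbf C_\gamma$ and a target encoder computed from $\hat\varphi$ such that, under the hypothesis of Theorem 3.1,*
$$\mathbb E\operatorname{Gap}\le\sqrt{\frac6{S_N}+\frac2N}+2k\gamma\max_{m\le N}mr_m. \tag{3}$$
*If $A$ is $\Lambda$-stable and $\gamma\le1/(k(1+\Lambda))$, the last term can be dropped.*

*Consequently, let $\mathcal Q$ be any family with $\sup_{Q\in\mathcal Q}R_m(Q)\le r_m$ for all $m$.*

1. *If $\sum_m1/(m^2r_m)=\infty$, then GLS is learnable on $\mathcal Q$. This includes $r_m=O(\log m/m)$.*
2. *If $r_m=V/m$, then GLS is learnable with expected gap $O(\sqrt{V/\log n})$ as $n\to\infty$.*
3. *In either case, if $A$ is stable, the confusion matrix can be kept fixed as $n\to\infty$.*

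**Remark (adaptation methods).** The theorem also applies to methods that never report weights. Suppose a method turns $m$ target points into a probabilistic classifier $\eta$. Suppose also that an oracle with target labels, allowed only to rescale the class probabilities, can lower its cross-entropy by at most $O(1/m)$ in expectation.

Rescaling class $y$ by $e^{\beta_y}$ changes the loss by $\mathbb E\log\sum_y\eta_y(X)e^{\beta_y}-\langle\theta,\beta\rangle$. This function of $\beta$ has gradient $\mathbb E_{Q^\theta}\eta-\theta$ at zero and Hessian at most $I/2$. The oracle therefore gains at least $|\mathbb E_{Q^\theta}\eta-\theta|^2$. Averaging $\eta$ over $m$ fresh points thus gives an estimator of risk $O(1/m)$, and GLS is learnable.

**Remark (separate encoders are needed).** Let $\mathcal X$ have two points, let $k=2$, and let $\mathcal Q$ consist of one environment with $Q_1\ne Q_2$ and $Q_1\ne P_1$. The weights are estimable at the root-$n$ rate. However, a shared encoder can match $P_1$ with $Q_1$ only by ignoring its input.

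**Remark (averaging over $\theta$ is needed).** Let $k=2$ and $t=\theta_2$, and let $U$ be uniform on three points. Consider the three environments
$$Q^t=U+(t-\tfrac12)(\mathbf 1_{\{i\}}-U),\qquad i=1,2,3.$$
Any two marginals with parameters $t,t'$ are at Euclidean distance at least $|t-t'|/\sqrt6$. Hence $t$ is estimable at the root-$n$ rate. At $t=1/2$ the three marginals coincide, and the three differences $Q_2-Q_1$ sum to zero. At this value of $t$, every score has gap at least $1/2$ on average over the three environments.

### 3.3 Consequences for Alignment and Target Error

Let $\mathcal G$ be a countable class of deterministic encoder pairs, and let $\mathcal F$ be a countable class of discriminators with values in $[0,1]$. The importance-weighted alignment loss of [17, Sec. 3.5] is
$$\mathcal L(g,\theta';\mu)=\sup_{f\in\mathcal F}\big|\mathbb E_\mu f\circ g_T-\mathbb E_{P^{\theta'}}f\circ g_S\big| .$$
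Assume that the empirical measure $\hat\mu_m$ of any distribution $\mu$ satisfies
$$\mathbb E\sup_{f,g}\big|\mathbb E_{\hat\mu_m}f\circ g_T-\mathbb E_\mu f\circ g_T\big|^2\le K/m .$$
This holds, for example, when the composed class has finite pseudo-dimension.

**Corollary 3.1 (Identifying the weights suffices).** *Suppose that for all $Q\in\mathcal Q$, $\theta,\theta'\in\Delta$ and $g\in\mathcal G$,*
$$\inf_{g'\in\mathcal G}\mathcal L(g',\theta;Q^\theta)=0,\qquad\|\theta'-\theta\|_\infty\le L\,\mathcal L(g,\theta';Q^\theta).$$
*Then GLS is learnable on $\mathcal Q$ with a fixed invertible confusion matrix.*

The sufficient conditions in [17] require clustered features or small target error. Corollary 3.1 requires neither. The aligning encoders may mix the classes, and no member of $\mathcal G$ needs to satisfy GLS.

The score also bounds the target error. Counting $m$ observed target labels has risk $V_0/m$, where $V_0=(k-1)/(k+1)$.

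**Corollary 3.2.** *Suppose $\limsup_m mR_m(Q)\le V<\infty$, and take $c_m\propto1/(m+k-1)$. Then the classifier $\arg\max_y\hat\varphi_y$ has expected target error at most $2(V-V_0)+o(1)$.*

### 3.4 Lower Bounds

The next two results hold for $k=2$ and any source. They apply to every rule that outputs a score, and hence to all feature spaces, encoders and heads.

**Theorem 3.3 (The root-$n$ threshold).** *There are a family $\mathcal Q_0$, a constant $V$ and an estimator such that*
$$\mathbb E\big[|A_m-\theta|^2\mid\theta\big]\le V\,\frac{\log^5(m+1)}m$$
*for all $Q\in\mathcal Q_0$, $\theta$ and $m$, while every rule has $\sup_{Q\in\mathcal Q_0}\mathbb E\operatorname{Gap}\ge1/100$. This holds even if the rule is given $Q^\theta$ and $\theta$ exactly.*

**Theorem 3.4 (Logarithmic rates are unavoidable).** *There are a family $\mathcal Q_1$, constants $V,c>0$ and an estimator such that $\mathbb E[|A_m-\theta|^2\mid\theta]\le V/m$ for all $Q\in\mathcal Q_1$, $\theta$ and $m$, while every rule using $n\ge2$ target points has*
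$$\sup_{Q\in\mathcal Q_1}\mathbb E\operatorname{Gap}\ge c\,(\log n)^{-5/2}.$$

**Remark.** On $\mathcal Q_1$, estimating the weights to accuracy $\varepsilon$ takes $O(\varepsilon^{-2})$ points. Learning a representation with gap $\varepsilon$ takes between $\exp(\Omega(\varepsilon^{-2/5}))$ and $\exp(O(\varepsilon^{-2}))$ points.

## 4 Practical Implementation

**Algorithm 1: A GLS encoder from a weight estimator**

1. **Input:** an estimator $A$, risk bounds $r_m$, $N^4$ unlabeled target points, and $\gamma$.
2. Split the points into $N^3$ blocks. Draw an independent seed for $A_m$ for each block and each $m\le N$.
3. Given $x$, compute $\hat\varphi(x)$ from (1) and (2).
4. Project $\hat\varphi(x)$ onto the ball of radius $1/(k\gamma)$ about $\bar e$, obtaining $\hat\varphi^\gamma(x)$.
5. **Output:** $Z\in[k]$ drawn from $\bar e+\gamma(\hat\varphi^\gamma(x)-\bar e)$.

One evaluation makes $O(n^{5/4})$ calls to $A$. The slow rate is a worst-case phenomenon. If the estimator has small bias, a single batch size suffices.

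**Proposition 4.1.** *Let $\beta^2=\mathbb E\big|\mathbb E[A_N\mid\theta]-\theta\big|^2$. If we take $c_N=1$ and all other $c_m=0$, then*
$$\mathbb E\operatorname{Gap}(\hat\varphi)^2\le\beta^2\big(1+(2N+k)\log(2/\beta^2)\big)+2/N .$$
*In particular, a bias of $O(1/N)$ gives a squared gap of $O(\log N/N)$.*

## 5 Related Work

Conditional invariance under label shift appears in [8, 23]. Vaz, Izbicki and Stern [22] use it under the name weak prior shift. These works and [17] treat it as an assumption. Moreo [15] gives reductions between perfect calibrators, quantifiers and accuracy predictors. Our estimator is imperfect, and it is only assumed to work on mixtures of the true target classes.

The closest results are in semiparametric statistics. Van der Vaart [21] shows that regular estimability of a functional implies its differentiability. Klaassen [12] shows that the influence function of a locally asymptotically linear estimator can be estimated consistently. Our score plays the role of an influence function, but we assume only a risk bound. Exceptional parameter sets are familiar from Le Cam's work on superefficiency [13]. For convex models, duality yields near-optimal affine estimators [10, 16], building on [3]; these provide a fixed score with small bias. Theorem 3.3 shows that without convexity, even a data-dependent score can fail. To our knowledge, the necessity theorem under a risk bound alone and both lower bounds are new.

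Several tools are borrowed. The identity between the derivative of an estimator's mean and its sensitivity to single inputs underlies fingerprinting arguments [5, 18] and the van Trees inequality [7]. At one batch size, it gives a score that correlates with the label on average. Under exact label shift, source labels can then calibrate that score. Under conditional shift they cannot, which is why we need Lemma A.2. That lemma uses the classical spectrum of the Bernstein–Durrmeyer operators and its recursion [1, 2], in the spirit of quantitative differentiation [4]. The decoder in Theorem 3.3 follows the digit-by-digit idea of phase estimation [11].

## 6 Conclusion and Future Work

Any assumption that permits root-$n$ estimation of importance weights across label distributions also permits learning an informative GLS representation. Slightly slower estimation does not. This applies in particular to any model of relaxed label shift [6] in which the weights are estimable at that rate.

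Two limitations remain. Our upper and lower bounds differ in the power of the logarithm, $1/2$ against $5/2$. Also, we construct the representation by a reduction, and we do not prove that the gradient dynamics of [17] find it.

## A Omitted Proofs

We write $\|\cdot\|$ for $L^2$ norms and $\lesssim$ for inequality up to an absolute constant.

### A.1 An Inequality Across Batch Sizes

Let $\theta$ be uniform on $\Delta$ and, given $\theta$, let $Y_1,Y_2,\dots$ be i.i.d. with law $\theta$. For $u:[k]^m\to\mathbb R$, define
$$B_mu(\theta)=\mathbb E[u(Y_{1:m})\mid\theta].$$
This is a polynomial of degree at most $m$. The adjoint operator is $B_m^*f=\mathbb E[f(\theta)\mid Y_{1:m}]$.

For polynomials on $\Delta$, put
$$D_yf(\theta)=\frac d{ds}f\big((1-s)\theta+se_y\big)\Big|_{s=0},\qquad\Gamma(f,g)=\sum_y\theta_y\,D_yf\,D_yg .$$
Note that $\sum_y\theta_yD_yf=0$. For vector-valued functions, we sum over coordinates.

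Let $\mathcal P_\ell$ be the polynomials of degree at most $\ell$ on $\Delta$. Let $\mathcal H_\ell$ be the orthogonal complement of $\mathcal P_{\ell-1}$ in $\mathcal P_\ell$, and let $\Pi_\ell$ be the orthogonal projection onto it. Set
$$\lambda_\ell=\ell(\ell+k-1),\qquad\tau_{m,\ell}=\prod_{i=0}^{\ell-1}\frac{m-i}{m+k+i}.$$
The following facts are classical [1, 2]. We include the proof for completeness.

**Lemma A.1.** *For every polynomial $f$ and every $u:[k]^m\to\mathbb R$,*
$$\mathbb E\,\Gamma(f,f)=\sum_\ell\lambda_\ell\|\Pi_\ell f\|^2,\qquad\sum_{\ell\le m}\frac{\|\Pi_\ell B_mu\|^2}{\tau_{m,\ell}}\le\|u\|^2 .$$

*Proof.* Let $\alpha,\beta$ be multi-indices of degrees $a,b$. Direct differentiation gives
$$\Gamma(\theta^\alpha,\theta^\beta)=\theta^{\alpha+\beta}\Big(\sum_y\frac{\alpha_y\beta_y}{\theta_y}-ab\Big).$$
Whenever $\alpha_y+\beta_y\ge1$, the Dirichlet moment formula gives
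$$\mathbb E\theta^{\alpha+\beta-e_y}=\frac{a+b+k-1}{\alpha_y+\beta_y}\,\mathbb E\theta^{\alpha+\beta}.$$
Combining these,
$$\mathbb E\,\Gamma(\theta^\alpha,\theta^\beta)=\mathbb E\Big[\theta^\alpha\Big(\lambda_b\theta^\beta-\sum_y\beta_y^2\theta^{\beta-e_y}\Big)\Big].$$
Hence $\mathbb E\Gamma(f,g)=\lambda_\ell\mathbb E fg$ for $f\in\mathcal H_\ell$ and $g\in\mathcal P_\ell$. This proves the first claim.

Given label counts $(n_y)$, the posterior of $\theta$ is Dirichlet with parameters $(n_y+1)$. So, for $\beta$ of degree $\ell$,
$$B_m^*\theta^\beta=\frac{\prod_y(n_y+1)\cdots(n_y+\beta_y)}{(m+k)\cdots(m+k+\ell-1)}.$$
The factorial moments of the multinomial law show that $B_mB_m^*\theta^\beta-\tau_{m,\ell}\theta^\beta\in\mathcal P_{\ell-1}$. The operator $B_mB_m^*$ is self-adjoint and preserves every $\mathcal P_\ell$, so it acts on $\mathcal H_\ell$ as multiplication by $\tau_{m,\ell}$.

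Let $f$ range over orthonormal bases of the spaces $\mathcal H_\ell$, $\ell\le m$. The functions $B_m^*f/\sqrt{\tau_{m,\ell}}$ are then orthonormal. Bessel's inequality for $u$ gives the second claim. ∎

**Lemma A.2.** *For any functions $u_m:[k]^m\to\mathbb R^k$, the polynomial $f=\sum_{m=1}^NB_mu_m$ satisfies*
$$\|f\|^2+\mathbb E\,\Gamma(f,f)\le\frac32\sum_{m=1}^N\lambda_m\|u_m\|^2 .$$

*Proof.* For $m\ge\ell\ge1$,
$$\frac{\tau_{m-1,\ell}}{\tau_{m,\ell}}=\frac{(m-\ell)(m+k+\ell-1)}{m(m+k-1)}=1-\frac{\lambda_\ell}{\lambda_m}.$$
The following sum therefore telescopes:
$$\sum_{m\ge\ell}\frac{\tau_{m,\ell}}{\lambda_m}=\frac1{\lambda_\ell}\sum_{m\ge\ell}(\tau_{m,\ell}-\tau_{m-1,\ell})\le\frac1{\lambda_\ell}.$$
For $\ell\ge1$ we have $\lambda_\ell\ge2$. For $\ell=0$ we have $\sum_{m\ge1}1/\lambda_m\le1$. Thus, for every $\ell\ge0$,
$$(1+\lambda_\ell)\sum_m\frac{\tau_{m,\ell}}{\lambda_m}\le\frac32,$$
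where sums run over $\max(\ell,1)\le m\le N$. By Cauchy–Schwarz,
$$(1+\lambda_\ell)\|\Pi_\ell f\|^2\le\frac32\sum_m\lambda_m\frac{\|\Pi_\ell B_mu_m\|^2}{\tau_{m,\ell}} .$$
Sum over $\ell$ and apply both parts of Lemma A.1. ∎

### A.2 Proof of Theorem 3.1

**The bias.** Generate each target point by drawing $Y_i\sim\theta$ and then $X_i\sim Q_{Y_i}$. Define
$$u_m(y_{1:m})=\mathbb E[A_m\mid Y_{1:m}=y_{1:m}]-\frac1m\sum_ie_{y_i}.$$
Given the labels, the law of the sample does not depend on $\theta$. Hence the bias $b_m(\theta)=\mathbb E[A_m\mid\theta]-\theta$ equals $B_mu_m$. By Jensen's inequality and the triangle inequality,
$$\|u_m\|\le\sqrt{R_m(Q)}+m^{-1/2}\le2\sqrt{r_m}. \tag{4}$$

**The mean score.** Fix $\theta$, and let
$$h_i(x)=\mathbb E[A_m(X^{i\leftarrow x})-A_m(X)\mid\theta].$$
Then
$$\varphi_m(x):=\mathbb E[J_m(x)\mid\theta]=\theta+b_m+\sum_ih_i(x).$$
Differentiating the product measure $((1-s)Q^\theta+sQ_y)^{\otimes m}$ at $s=0$ gives
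$$\sum_i\mathbb E_{Q_y}h_i=D_y(\theta+b_m)=e_y-\theta+D_yb_m .$$
Therefore $\mathbb E_{Q_y}\varphi_m-e_y=b_m+D_yb_m$.

Put $\bar\varphi=\sum_mc_m\varphi_m$ and $b=\sum_mc_mb_m$. Since $\sum_mc_m=1$ and $\sum_y\theta_yD_yb=0$,
$$\sum_y\theta_y|\mathbb E_{Q_y}\bar\varphi-e_y|^2=|b|^2+\Gamma(b,b). \tag{5}$$

**Sampling error.** The vector $J_m(x)$ is a point of $\Delta$ plus $m-1$ differences of points of $\Delta$. So $|J_m(x)-\bar e|\le\sqrt2N$. Given $\theta$, the $N^3$ blocks are independent. Hence, for every $x$, the vector $\hat\varphi(x)$ has mean $\bar\varphi(x)$ and total variance at most $2/N$. Jensen's inequality and (5) now give
$$\mathbb E\operatorname{Gap}(\hat\varphi)^2\le\|b\|^2+\mathbb E\,\Gamma(b,b)+\frac2N. \tag{6}$$
Apply Lemma A.2 to the functions $c_mu_m$ and use (4). The first two terms of (6) sum to at most
$$6\sum_m\lambda_mc_m^2r_m=\frac6{S_N}.$$

**Second moment.** Given $\theta$, the variables $h_i(X_i)$ are mutually orthogonal projections of $A_m-\mathbb E[A_m\mid\theta]$, as in Hájek's projection [9]. Their second moments thus sum to at most the total variance $\operatorname{Var}(A_m\mid\theta)$. Each $h_i$ is centered under $Q^\theta$, so
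$$\mathbb E_{Q^\theta}|\varphi_m-\theta|^2\le|b_m|^2+m\operatorname{Var}(A_m\mid\theta)\le m\,\mathbb E[|A_m-\theta|^2\mid\theta].$$
Average with the coefficients $c_m$ by convexity, integrate over $\theta$, and add the sampling variance $2/N$. ∎

### A.3 Proof of Theorem 3.2

For a score $\varphi$, let $\varphi^\gamma$ be its projection onto the ball of radius $\rho=1/(k\gamma)$ about $\bar e$. The vector
$$\bar e+\gamma(\varphi^\gamma-\bar e)=\mathbf C_\gamma\varphi^\gamma$$
lies in $\Delta$. It therefore defines a randomized encoder, whose score with respect to $\mathbf C_\gamma$ is $\varphi^\gamma$. Since $(z-\rho)_+\le z^2/(4\rho)$,
$$\operatorname{Gap}(\varphi^\gamma)\le\operatorname{Gap}(\varphi)+\frac{k\gamma}4\,\mathbb E_{Q^\theta}|\varphi-\bar e|^2. \tag{7}$$

**The source encoder.** Let $\eta_y=dP_y/d(\sum_jP_j)$. The matrix $G$ with columns $\mathbb E_{P_y}\eta$ is the Gram matrix of the linearly independent functions $\eta_y$, so it is invertible. Its columns sum to one. Hence $\varphi_S=G^{-1}\eta$ is a score with $\mathbb E_{P_y}\varphi_S=e_y$.

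Put $\gamma_S=1/(k\sup|\varphi_S-\bar e|)$. For $\gamma\le\gamma_S$, the projection leaves $\varphi_S$ unchanged. The resulting source encoder has confusion matrix exactly $\mathbf C_\gamma$.

**The target encoder.** Apply the same construction to $\hat\varphi$. Let $V_N=\max_{m\le N}mr_m\ge1$. Theorem 3.1 gives
$$\mathbb E|\hat\varphi(X)-\bar e|^2\le2(V_N+2)+2\le8V_N.$$
Together with (7) and the gap bound in Theorem 3.1, this proves (3).

If $A$ is $\Lambda$-stable, then (1) gives $|\hat\varphi-\bar e|\le1+\Lambda$. No projection occurs when $\gamma\le1/(k(1+\Lambda))$, so the last term of (3) is absent.

For the three consequences, take $N=\lfloor n^{1/4}\rfloor$. The divergence condition implies $S_N\to\infty$. Choose $\gamma=\min\{\gamma_S,(kV_N\sqrt{S_N})^{-1}\}$ in general, and $\gamma=\min\{\gamma_S,1/(k(1+\Lambda))\}$ in the stable case. ∎

### A.4 Proofs of the Corollaries and Proposition 4.1

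*Proof of Corollary 3.1.* Define
$$\Psi_y(\mu)=\inf_{g,\theta'}\{\theta'_y+L\,\mathcal L(g,\theta';\mu)\}.$$
The first hypothesis gives $\Psi_y(Q^\theta)\le\theta_y$, and the second gives the reverse inequality. Moreover,
$$|\Psi_y(\mu)-\Psi_y(\mu')|\le L\sup_{f,g}|\mathbb E_\mu f\circ g_T-\mathbb E_{\mu'}f\circ g_T| .$$
Let $A_m$ be the Euclidean projection of $\Psi(\hat\mu_m)$ onto $\Delta$. It has risk at most $kL^2K/m$ and is $\sqrt kL$-stable. Apply Theorem 3.2 with $V=\max(1,kL^2K)$. ∎

*Proof of Corollary 3.2.* We have $\mathbb E|e_Y-\theta|^2=V_0$. Expanding $\hat\varphi-\theta=(\hat\varphi-e_Y)+(e_Y-\theta)$ gives
$$\mathbb E|\hat\varphi(X)-e_Y|^2\le\mathbb E|\hat\varphi(X)-\theta|^2-V_0+2\sqrt2\,\mathbb E\operatorname{Gap}(\hat\varphi).$$
The sequence $mR_m(Q)$ is bounded, so Theorem 3.1 applies with the stated coefficients. Each fixed $c_m$ tends to zero as $N\to\infty$, so the right side is at most $V-V_0+o(1)$. A misclassified point has $|\hat\varphi(X)-e_Y|^2\ge1/2$. Markov's inequality finishes the proof. ∎

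*Proof of Proposition 4.1.* Inequality (6) holds for any nonnegative coefficients summing to one. The case $\beta=0$ is immediate, so assume $\beta>0$. For $\ell\le N$,
$$\tau_{N,\ell}=\prod_{i<\ell}\Big(1-\frac{k+2i}{N+k+i}\Big)\le e^{-\lambda_\ell/(2N+k)}.$$
The numbers $q_\ell=\|\Pi_\ell b_N\|^2/\beta^2$ sum to one. Since $\|u_N\|^2\le2$, Lemma A.1 gives $\sum_\ell q_\ell e^{\lambda_\ell/(2N+k)}\le2/\beta^2$. By Jensen's inequality,
$$\sum_\ell q_\ell\lambda_\ell\le(2N+k)\log(2/\beta^2).$$
Substitute this into (6). ∎

### A.5 Proof of Theorem 3.3

Write $t=\theta_2$ and $\kappa=10^{-3}$. For a score $\varphi$, let $W=\mathbb E_{Q_2}\varphi_2-\mathbb E_{Q_1}\varphi_2$. Then
$$\operatorname{Gap}(\varphi)\ge\min(t,1-t)\,|W-1|,\qquad\mathbb E\min(t,1-t)=\tfrac14. \tag{8}$$

The idea is to encode each binary digit of $t$ in slowly moving "clock" coordinates, hidden among fast "decoy" coordinates. The positions of the coordinates reveal $t$, but they do not reveal the direction $Q_2-Q_1$.

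**Construction.** Let $I$ be a disjoint union of sets $I_j$, $j\ge1$, of sizes $n_j=\lceil K_0\log(j+1)\rceil$. The constant $K_0$ is fixed below. For $i\in I_j$, set
$$\nu_i=\nu j^{-1.1},\qquad v_i=vj^{-1.1},\qquad a_i\in[\tfrac a2j^{-1.7},\,aj^{-1.7}],$$
where $a_i$ depends only on $j$ and $1/a_i$ is an even integer. Choose the positive constants $\nu$, $v$ and then $a\le1/2$ so that
$$\sum_i\nu_i=1,\qquad8\sum_iv_i\le\kappa,\qquad\sum_i(a_i/v_i)^2\le\tfrac14. \tag{9}$$
Put $f_j=2^{j-2}$. Then $F_i=f_j/a_i$ is a positive integer.

Independently for each $i$, draw $\delta_i$ uniformly from $\{a_i,v_i,-v_i\}$. Call $i$ a clock if $\delta_i=a_i$, and a decoy otherwise. Then draw $x_i(0)\in[-\frac12,\frac12]$, with density $1+\cos(2\pi F_ix)$ for a clock and uniformly for a decoy. On $\mathcal X=I\times\{\pm1\}$, define
$$x_i(t)=x_i(0)+t\delta_i,\qquad Q^t(i,\sigma)=\tfrac12\nu_i\big(1+\sigma x_i(t)\big).$$
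These are probability distributions, and they are affine in $t\in[0,1]$. Their endpoints therefore define an environment.

Write $\mathrm e(z)=\exp(2\pi\sqrt{-1}\,z)$. For each level $j$ and each of its three possible speeds $d$, let
$$M_{j,d}=\frac1{n_j}\sum_{i\in I_j}\mathbf 1\{\delta_i=d\}\,\mathrm e(F_ix_i(0)).$$
Its mean is $1/6$ for the clock speed and zero for the other two. Call the environment *good* if every $M_{j,d}$ is within $0.01$ of its mean.

By Hoeffding's inequality for the real and imaginary parts, the environment fails to be good with probability at most $12\sum_je^{-n_j/40000}$. Fix $K_0$ so that this is at most $\kappa$. Let $\mathcal Q_0$ be the set of good environments.

**Estimating the weights.** In a good environment, for all $j$ and $t$,
$$\Big|\frac1{n_j}\sum_{i\in I_j}\mathrm e(F_ix_i(t))-\frac16\mathrm e(f_jt)\Big|\le0.03. \tag{10}$$
Indeed, advancing to time $t$ multiplies $M_{j,d}$ by $\mathrm e(F_itd)$.

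From observations $(i_l,\sigma_l)_{l\le m}$, form the unbiased estimates
$$\hat x_i=\frac1{m\nu_i}\sum_l\sigma_l\mathbf 1\{i_l=i\},$$
and let $H_j=n_j^{-1}\sum_{i\in I_j}\mathrm e(F_i\hat x_i)$. Say that level $j$ *fails* if $|\hat x_i-x_i(t)|>1/(700F_i)$ for some $i\in I_j$.

Bernstein's inequality gives $\Pr(|\hat x_i-x_i(t)|>r)\le2e^{-m\nu_ir^2/4}$ for $r\le1$. Hence, for an absolute constant $c>0$,
$$\Pr(\text{level }j\text{ fails})\le2n_j\exp(-c\,m\,j^{-4.5}4^{-j}).$$
If level $j$ does not fail, then (10) gives $|H_j-\mathrm e(f_jt)/6|\le0.04$.

We may assume $m\ge4$. Let $j_*$ be the largest integer with $4^{j_*}j_*^5\le m$. Call $t'\in[0,1]$ *consistent to level $l$* if $|H_j-\mathrm e(f_jt')/6|\le0.04$ for all $j\le l$. Let $\hat t$ be the smallest point consistent to the largest attainable level $l\le j_*$.

Suppose none of the levels $1,\dots,l$ fails, where $l\le j_*$. Then $t$ and $\hat t$ are both consistent to level $l$. For $j\le l$, it follows that $|\mathrm e(f_j(t-\hat t))-1|\le0.48$, so $f_j(t-\hat t)$ is within $1/4$ of an integer. Starting from $|f_1(t-\hat t)|\le1/2$, induction gives $|f_j(t-\hat t)|\le1/4$ for all $j\le l$. Thus $|t-\hat t|\le2^{-l}$.

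Splitting according to the first failing level,
$$\mathbb E[(\hat t-t)^2\mid t]\le4^{-j_*}+\sum_{j\le j_*}4^{1-j}\,2n_j\exp\big(-c\,4^{j_*-j}\sqrt{j_*}\big)\lesssim4^{-j_*}\lesssim\frac{\log^5(m+1)}m .$$

**The direction stays hidden.** The next lemma concerns the random construction without conditioning on goodness.

**Lemma A.3.** *Fix $t$, and call $x=x(t)$ interior if $|x_i|\le\frac12-v_i$ for all $i$. This has probability at least $1-\kappa$. Given an interior $x$, every absolutely summable sequence $(z_i)$ satisfies*
$$\Pr\Big(\sum_iz_i\delta_i\le0\ \Big|\ x\Big)\ge\frac1{24}.$$

*Proof.* If $|x_i|>\frac12-v_i$, then $|x_i(0)|>\frac12-2v_i$. This has probability at most $8v_i$, so the first claim follows from (9).

Given an interior $x$, the $\delta_i$ are independent. The probabilities of $a_i$, $v_i$ and $-v_i$ are proportional to
$$1+\cos\big(2\pi F_i(x_i-ta_i)\big),\qquad1,\qquad1 .$$
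Each coordinate is therefore a decoy with probability at least $1/2$, and the two decoy signs are equally likely.

Let $\omega^2=\sum_iz_i^2v_i^2$. We may assume $\omega>0$. By Cauchy–Schwarz and (9), the clocks contribute at most $\omega/2$ in absolute value to $\sum_iz_i\delta_i$.

The decoys contribute a sum $D$ of independent symmetric variables, with $\mathbb ED^2\ge\omega^2/2$. Each summand has fourth moment at most twice its squared variance, so $\mathbb ED^4\le3(\mathbb ED^2)^2$. The Paley–Zygmund inequality gives $\Pr(D^2\ge\omega^2/4)\ge1/12$. By symmetry, $\Pr(D\le-\omega/2)\ge1/24$. ∎

For any score, $W=\sum_iz_i\delta_i$ with
$$z_i=\tfrac12\nu_i\big(\varphi_2(i,+1)-\varphi_2(i,-1)\big).$$
Given $t$ and $x(t)$, the output of a rule is independent of $\delta$, even if the rule knows $Q^t$ and $t$. For each $t$, Lemma A.3 therefore gives
$$\Pr(W\le0\text{ and the environment is good})\ge\frac{1-\kappa}{24}-\kappa\ge\frac1{25}.$$
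Integrating over $t$ and using (8) gives $\sup_{Q\in\mathcal Q_0}\mathbb E\operatorname{Gap}\ge1/100$. ∎

### A.6 Proof of Theorem 3.4

We use $\mathcal Q_0$ to encode only a small correction to an otherwise simple estimator.

**Construction.** An environment of $\mathcal Q_1$ is indexed by an integer $M\ge3$, an environment $Q\in\mathcal Q_0$, a number $\xi_0\in[\frac14,\frac34]$ and a sign $s$. Put
$$\varepsilon=(\log M)^{-5/2},\qquad\xi(t)=\xi_0+\kappa st .$$
Each observation reports $M$, a type, and a value of that type. The three types are:

- with probability $1/M$, the *tag* $(\xi_0,s)$;
- with probability $(1-1/M)/2$, a draw from $Q^{\xi(t)}$;
- with probability $(1-1/M)/2$, a coin with mean $q=(t+\varepsilon\xi(t))/2$.

This law is affine in $t$, so it defines an environment.

**Estimating the weights.** Let $\hat q$ be the average of the coins, or $1/2$ if there are none. Each observation is a coin with probability at least $1/3$, so $\mathbb E(\hat q-q)^2\lesssim1/m$.

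If a tag is seen, use $\hat t=(2\hat q-\varepsilon\xi_0)/(1+\varepsilon\kappa s)$. Its error is at most $3|\hat q-q|$. Otherwise, use $\hat t=2\hat q-\varepsilon\hat\xi$, where $\hat\xi$ is the estimator of Section A.5 applied to the draws from $Q^{\xi(t)}$. In both cases, clip $\hat t$ to $[0,1]$.

No tag is seen with probability at most $e^{-m/M}$. On that event, the number of draws from $Q^{\xi(t)}$ is binomial with parameters $m$ and $1/2$. Therefore
$$\mathbb E[(\hat t-t)^2\mid t]\lesssim\frac1m+\varepsilon^2e^{-m/M}\frac{\log^5(m+2)}m\lesssim\frac1m .$$
The last step uses $\log(m+2)\le\log M+\log(1+m/M)$. The bound is uniform over $\mathcal Q_1$.

**Lower bound.** Given $n$, take $M=1000n$. Draw $Q$ from the unconditioned construction of Section A.5, and draw $\xi_0$ and $s$ uniformly, all independently. Fix $t$, and write $\xi=\xi(t)$ and $x=x(\xi)$. With probability at least $1-6\kappa$, three events occur together:

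- the sample contains no tag;
- $\xi\in[\frac14+\kappa,\frac34-\kappa]$;
- $x$ is interior.

A sample without tags depends on the random parameters only through $(\xi,x)$. On the stated interval, the density of $\xi$ is the same for both signs. Condition on these events, on $(\xi,x)$ and on the rule's output. Then $s$ is uniform and independent of $\delta$, and $\delta$ has the conditional law of Lemma A.3.

The quantity $W$ is the derivative in $t$ of the mean of $\varphi_2$. Tags do not contribute to it. Hence there are a number $\alpha$ and an absolutely summable sequence $(z_i)$, determined by the score and $M$, such that
$$W-1=(\alpha-1)+\kappa s\Big(\varepsilon\alpha+\sum_iz_i\delta_i\Big).$$

If $\alpha<1/2$, at least one sign gives $|W-1|\ge1/2$. If $\alpha\ge1/2$, apply Lemma A.3 to $(-z_i)$. With conditional probability at least $1/24$ we have $\sum_iz_i\delta_i\ge0$, and then at least one sign gives $|W-1|\ge\kappa\varepsilon/2$. Combining the two cases,
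$$\Pr\big(|W-1|\ge\kappa\varepsilon/2\text{ and }Q\text{ is good}\big)\ge\frac{1-6\kappa}{48}-\kappa\ge\frac1{60}.$$
Integrating over $t$ and using (8),
$$\sup_{\mathcal Q_1}\mathbb E\operatorname{Gap}\ge\frac{\kappa}{480}\big(\log(1000n)\big)^{-5/2}.$$
This proves the theorem. ∎
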